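# Minimax Classification of Gaussian Mixtures with Arbitrarily Many Components Using Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well data from a Gaussian Mixture Model (GMM) on $\mathbb R^d$ can be classified when the components are arbitrary in location, shape and number. Under a noise condition with exponent $q$, Zhou and Huo proved that deep ReLU networks have excess risk $O(n^{-(q+1)/(q+2)}\log^4 n)$, with a constant that depends on the mixture. We keep their noise condition and bound only the sum of the peak heights of the components. We then find the minimax excess risk, up to logarithms, for every sample size $n$, every number of components $K\ge3$, every $d$ and every $0<q<1$. No GMM has $q>1$.

The exponent $(q+1)/(q+2)$ is optimal for fixed $K$, and the rate passes through up to four regimes as $K$ grows. When $K$ is unlimited, the optimal exponent is
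$$\min\left\{\frac{q}{q+1},\ \frac{(d+1)q+d-1}{(d+1)q+4d-2}\right\}.$$
It is independent of the dimension exactly when $q\le 1/2$. The lower bound comes from mixtures of many thin, crossing Gaussians. It is attained by a deep ReLU network whose largest subnetworks are used where the data are sparsest.

## 1 Introduction

This paper is about the limits of binary classification when each class is a mixture of Gaussian distributions on $\mathbb R^d$. Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ have distribution $\rho$. A function $f$ has misclassification error $R(f)=\mathrm P(\operatorname{sgn}f(X)\ne Y)$. The best classifier is $f_c=\operatorname{sgn}D$, where the discriminant function
$$D(x)=\sum_{j=1}^K\beta_je^{-u_j(x)}$$
is a signed sum of $K$ Gaussian functions. Given $n$ observations, one wants a small excess risk $R(f)-R(f_c)$.

Zhou and Huo [21] studied this problem under the noise condition $\mathrm P(|D(X)|\le t)\le c_0t^q$. They showed that minimizing the Hinge loss over a class of deep ReLU networks gives excess risk of order $n^{-(q+1)/(q+2)}\log^4n$. They stress that the domain is unbounded, that the parameters and the number of components are unrestricted, and that the exponent does not involve $d$.

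Their constant and their network nevertheless depend on $K$, on the largest mean, and on the extreme eigenvalues of the covariances. This matters because the argument for GMMs is their universality, and approximating a complicated distribution takes many components of very different shapes. We therefore ask which rate holds *uniformly* over the mixtures.

The question has a nontrivial answer because of an unusual feature of [21]. The noise condition there is imposed on $D$, while the standard one is imposed on the regression function. As a result it also limits the mass of the low-density regions. We show that this condition, together with a bound on the constant $B=\sum_j|\beta_j|$ from the variance estimate of [21], gives a polynomial rate with no further assumption. We determine that rate.

### 1.1 Related Work

The exponent $(q+1)/(q+2)$ is the classical one for classes of finite VC dimension under Tsybakov's noise condition [13, 19]. Rates under smoothness assumptions are given in [2] for plug-in rules and in [10] for ReLU networks. The hard distributions in this literature are not Gaussian mixtures, so its lower bounds do not apply here.

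For Gaussian data, minimax excess risks are known for two components, with a linear [6, 11] or quadratic [7] decision boundary. For general mixtures, Ashtiani et al. [1] estimate the distribution in total variation at the near-optimal rate $\sqrt{Kd^2/n}$, whatever the parameters. The plug-in classifier inherits this rate. That bound makes no use of the noise condition and is trivial for $K\ge n$. We know of no published lower bound under the noise condition of [21], and of no rate under it that is uniform in $K$. Table 1 compares the results.

| Reference | Condition | Constant depends on | Rate | Matching classification lower bound |
|---|---|---|---|---|
| [21] | noise condition | $q,c_0,d,K$, means, covariances | $n^{-\frac{q+1}{q+2}}$ | not given |
| plug-in from [1] | none | $d$ | $(K/n)^{1/2}$ | not given |
| **This work**, $K\ge3$ | noise condition, $B$ | $q,d,c_0B^q$ | $r(n,K)$, see (5) | yes |
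| **This work**, $K$ unlimited | noise condition, $B$ | $q,d,c_0B^q$ | $n^{-\gamma(q,d)}$, see (6) | yes |

*Table 1. Excess risk for general GMMs, with logarithmic factors omitted.*

Several of our tools come from earlier work. Tuning a classifier to the local level of the density is an idea from nearest neighbor classification on unbounded domains [8, 9]. We shorten Gaussian sums by random sampling, as in [3], and by Matoušek's discrepancy method [14], in the weighted form used by Siegel [17]. We regard both steps as standard and prove them only for completeness. Nearly orthogonal ridge functions were used for entropy lower bounds by Siegel and Xu [18], and our crossing Gaussians play a similar role.

### 1.2 Our Contributions

1. Theorem 1 gives a lower bound $r(n,K)$ for every classifier. Three components already force the exponent $(q+1)/(q+2)$, which is above $1/2$. With unlimited $K$, every uniform exponent is below $1/2$.

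2. Theorem 2 attains $r(n,K)$, up to a factor $\log^9n$, with a deep ReLU network. Neither the architecture nor the constant depends on the means or covariances. A hold-out step removes the need to know $q$ and $K$.

3. Together, the theorems identify the effect of the dimension when $K$ is unlimited. For $q\le1/2$ the optimal exponent does not depend on $d$. For $q>1/2$ it decreases strictly with $d$, to the positive limit $(q+1)/(q+4)$.

Section 2 formulates the problem and Section 3 states the lower bound. Section 4 constructs the classifier and Section 5 states its guarantee. Sections 6 and 7 prove the two theorems, and Section 8 concludes. Supporting results are proved in the Appendices.

## 2 Problem Formulations

### 2.1 Gaussian Mixture Models and their classifiers

A GMM consists of finitely many distinct nondegenerate Gaussians, indexed by a disjoint union $\mathcal T^+\cup\mathcal T^-$. The density of $\rho$ at $(x,\pm1)$ is
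$$D^\pm(x)=\sum_{j\in\mathcal T^\pm}|\beta_j|e^{-u_j(x)},\qquad u_j(x)=\tfrac12(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j),$$
where $\beta_j$ has the sign of its class. Thus $|\beta_j|$ is the peak height of the $j$-th weighted component.

The density of $X$ is $p=D^++D^-$, and $D=D^+-D^-$. We set $\operatorname{sgn}0=1$. The excess risk is
$$\mathcal E(f):=R(f)-R(f_c)=\int_{\{\operatorname{sgn}f\ne f_c\}}|D|\,dx=\frac12\int\big(|D|-D\operatorname{sgn}f\big)\,dx. \tag{1}$$

### 2.2 Tsybakov-type Noise Condition

**Definition 1.** Let $\mathcal G_K(q,c_0,B)$ be the set of GMMs with at most $K$ components such that $\sum_j|\beta_j|\le B$ and
$$\mathrm P(|D(X)|\le t)\le c_0t^q\qquad\text{for all }t>0. \tag{2}$$
The value $K=\infty$ allows any finite number of components.

Condition (2) is Assumption 1 of [21]. The bound on the peaks holds with $B=(2\pi\tilde\sigma)^{-d/2}$ if all covariance eigenvalues are at least $\tilde\sigma$. It also allows arbitrarily thin components.

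Replacing $X$ by $aX$ maps $\mathcal G_K(q,c_0,B)$ onto $\mathcal G_K(q,a^{dq}c_0,a^{-d}B)$. So $c_0$ has no meaning until a scale such as $B$ is fixed, and the problem depends on the two constants only through
$$\kappa:=c_0B^q.$$
In all constructions and proofs we take $B=1$ and $c_0=\kappa$. Then $|D|\le p\le1$. Hence $\kappa\ge1$ whenever the class is nonempty, and
$$\mathrm P(p(X)\le t)\le\kappa t^q\qquad\text{for all }t>0. \tag{3}$$

The next lemma, proved in Appendix A.1, explains why we take $0<q<1$.

**Lemma 2.1.** *No GMM satisfies (2) with $q>1$. If $d\ge3$, no GMM satisfies it with $q=1$.*

### 2.3 ReLU Networks

A ReLU network is a directed acyclic graph whose hidden units apply $\sigma(y)=\max\{y,0\}$ to an affine function of their inputs. The output unit is affine, and the weights are arbitrary real numbers. Maxima, minima and the clipping map $[y]_a^b=\min\{\max\{y,a\},b\}$ each need a bounded number of units.

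## 3 Main Results I: A Minimax Lower Bound

Let $s=2d/(d+1)$, so that $1\le s<2$. For $0<t\le v\le1$ define
$$M(t,v)=\min\left\{K,\frac v{t^2},t^{-s}\right\}\ge1,\qquad r(n,K)=\sup_{0<t\le v\le1}\min\left\{\frac{t^{q+1}}v,\ \frac{v\,M(t,v)}{nt}\right\}. \tag{4}$$

To interpret (4), consider a region where $p\approx v$ and $|D|\approx t$. The noise condition allows it to have volume $t^q/v$. It turns out that a GMM can place about $M(t,v)$ independent signs in it. These signs cannot be learned if the volume is below $vM(t,v)/(nt^2)$. Misclassifying the region costs $t$ times its volume.

The supremum has a closed form, which is proved in Appendix A.2.

**Proposition 1.** *Let $n\ge2$, and put $K_1=n^{\frac s{q+s+2}}\le K_2=n^{\frac s{q+3s-2}}\le K_3=n^{\frac1{q+1}}$. Then*
$$r(n,K)=\begin{cases}(K/n)^{\frac{q+1}{q+2}},&K\le K_1,\\[2pt] (K^{1-q/s}/n)^{\frac12},&K_1\le K\le K_2,\\[2pt] n^{-\frac{q+s-1}{q+3s-2}},&K\ge K_2,\ q\ge\frac12,\\[2pt] (K^{1-2q}/n^{1-q})^{\frac1{2-q}},&K_2\le K\le K_3,\ q\le\frac12,\\[2pt] n^{-\frac q{q+1}},&K\ge K_3,\ q\le\frac12.\end{cases} \tag{5}$$
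*The supremum in (4) is attained at a pair with $t\ge1/n$. Moreover, $n^{-(q+1)/(q+2)}\le r(n,K)<1$.*

In particular $r(n,\infty)=n^{-\gamma(q,d)}$, where
$$\gamma(q,d)=\frac q{q+1}\quad\text{if }q\le\tfrac12,\qquad \gamma(q,d)=\frac{(d+1)q+d-1}{(d+1)q+4d-2}\quad\text{if }q\ge\tfrac12. \tag{6}$$

**Theorem 1.** *Let $d\ge1$ and $0<q<1$. There are constants $\kappa_0=\kappa_0(q,d)$ and $c=c(d)>0$ such that, if $c_0B^q\ge\kappa_0$, $3\le K\le\infty$ and $n\ge2$, then*
$$\inf_{\hat f}\ \sup_{\rho\in\mathcal G_K(q,c_0,B)}\mathrm E\,\mathcal E(\hat f)\ \ge\ c\,r(n,K).$$
*The infimum is over all classifiers built from $n$ independent observations.*

The hard mixtures depend on $n$, and so do their covariances. Theorem 1 is therefore consistent with Theorem 3 of [21]. It shows that the exponent there cannot be raised if the constant may depend only on $q,c_0,B,d,K$. It also shows that the exponent must be lowered if the constant may not depend on $K$.

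## 4 Methodology

Our classifier has two stages. A preprocessing subnetwork estimates the order of magnitude of $p$ and cuts $\mathbb R^d$ into slices accordingly. A separate subnetwork is then trained on each slice with the Hinge loss $\phi(y)=\max\{0,1-y\}$.

### 4.1 Gaussian gate

Let $f_\ell:[0,1]\to[0,1]$ be Yarotsky's squaring network [20, Proposition 2]. It has $O(\ell)$ layers and parameters and satisfies $|f_\ell(y)-y^2|\le4^{-\ell-1}$. For an affine map $T=(T_1,\dots,T_d):\mathbb R^d\to\mathbb R^d$, put
$$G_T(x)=\underbrace{f_\ell\circ\cdots\circ f_\ell}_{\ell\text{ times}}\left(\sigma\Big(1-\sum_{i=1}^df_\ell\big(\min\{2^{-\ell/2}|T_i(x)|,1\}\big)\Big)\right).$$

**Lemma 4.1.** *For all $T$ and all $x\in\mathbb R^d$, we have $|G_T(x)-e^{-\|T(x)\|^2}|\le(d+2)2^{-\ell}$.*

The proof is in Appendix A.3. Let $\mathcal N(m,\ell)$ be the set of linear combinations of $m$ gates, with trainable coefficients and trainable affine maps. This architecture has $O(\ell^2)$ layers and $O(m\ell^2)$ parameters, with constants depending only on $d$.

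### 4.2 Preprocessing subnetwork: slicing by density

Write $r=r(n,K)$ and $t_0=r^{1/q}$. For $i=0,\dots,i_*:=\lfloor\log_2(1/t_0)\rfloor$, set
$$v_i=2^it_0,\qquad t_i=2^{i/(q+1)}t_0,\qquad m_i=\big\lceil C_*M(t_i,v_i)\log(2/t_0)\big\rceil .$$
Here $C_*=C_*(d)$ is the constant of Proposition 2 below. Note that $t_i\le v_i\le1$ and $t_i^{q+1}/v_i=r$. Also set $\ell=\lceil\log_2(4(d+2)/t_0)\rceil$.

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. On the first, let $\hat p$ minimize
$$\int_{\mathbb R^d}(g-t_0)\,dx-\frac1{n'}\sum_j\log g(x_j)\qquad\text{over } g=[f]_{t_0}^1,\quad f\in\mathcal N(m_0,\ell). \tag{7}$$
Throughout, a minimizer is any point whose value is within $1/n$ of the infimum. The slices are
$$S_i=\{x:v_i/2<\hat p(x)<2v_i\},\qquad 0\le i\le i_*.$$
Every point of $\mathbb R^d$ lies in one or two slices.

### 4.3 Defining the Classifier

On the second subsample, let $\hat f_i$ minimize
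$$\frac1{n'}\sum_j\mathbf 1_{S_i}(x_j)\,\phi(y_jf(x_j))\qquad\text{over }f\in\mathcal H_i:=\{[g]_{-1}^1:g\in\mathcal N(m_i,\ell)\}.$$
The function $\chi_i=\sigma(\min\{\hat p-v_i/2,\ 2v_i-\hat p\})$ is positive exactly on $S_i$. The final classifier is the sign of the ReLU network
$$\hat f=\sum_{i=0}^{i_*}[\hat f_i]_{-\chi_i}^{\chi_i}. \tag{8}$$

## 5 Main Results II: Generalization Analysis of the ReLU Network Classifier

**Theorem 2.** *Let $d\ge1$, $0<q<1$, $2\le K\le\infty$, $n\ge4$ and $0<\delta<1$. For every $\rho\in\mathcal G_K(q,c_0,B)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C\,r(n,K)\,(\log n)^9\log(2/\delta). \tag{9}$$
*The network $\hat f$ has at most $C\log^2n$ layers and $Cn\,r(n,K)\log^3n$ parameters. The constant $C$ depends only on $q$, $d$ and $c_0B^q$, and stays bounded as $q$ ranges over a compact subset of $(0,1)$.*

Integrating (9) bounds the expected excess risk. Under the hypotheses of Theorem 1, the minimax risk therefore lies between $c\,r(n,K)$ and $C\,r(n,K)\log^9n$.

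**Corollary 1.** *For $n\ge8$, there is a ReLU network classifier that uses $B$, but not $q$, $c_0$ or $K$, and satisfies (9) for all these parameters, with a larger constant $C(q,d,c_0B^q)$.*

The corollary is proved in Appendix C.

## 6 Proof of Theorem 1: Mixtures of Crossing Gaussians

We first construct Gaussians whose random signed sum is hard to predict. We then place them in a GMM, verify the noise condition, and bound the information in the sample. In this section, $C$ depends only on $d$.

### 6.1 A system of thin Gaussians

Let $\varphi(y)=e^{-y^2/2}$, $\Gamma(x)=e^{-\|x\|^2/2}$ and $U=[0,1/d]^d$. For positive integers $Q$ and $N$, let
$$\Theta=\{(1,w/Q):w\in\{0,\dots,Q-1\}^{d-1}\},\qquad\psi_{\theta,l}(x)=\Gamma(x)\,\varphi(N\theta\cdot x-l),$$
where $\theta\in\Theta$ and $1\le l\le N$. We call this a *slab system*. It has $k=Q^{d-1}$ directions and $J=kN$ functions, which we also write as $\psi_1,\dots,\psi_J$.

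Each $\psi_{\theta,l}$ is a multiple of the Gaussian density with inverse covariance $I+N^2\theta\theta^T$ and mean $Nl\theta/(1+N^2\|\theta\|^2)$. These Gaussians are distinct.

We also allow the *trivial system*, with $k=J=1$ and $\psi_1=\Gamma$. Both kinds of system satisfy
$$0<\psi_j\le\Gamma,\qquad\sum_j\psi_j\le4k\Gamma,\qquad\sum_j\psi_j^2\ge e^{-2}k\ \text{ on }U. \tag{10}$$
The second bound uses $\sum_l\varphi(y-l)\le1+\sqrt{2\pi}$. For the third, $x\in U$ implies $\Gamma(x)^2\ge e^{-1}$ and $0\le\theta\cdot x\le1$. Thus each direction has an $l$ with $|N\theta\cdot x-l|\le1$.

For $a\in\mathbb R^J$ write $\Psi_a=\sum_ja_j\psi_j$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma 6.1.** *There are an integer $A\ge3$ and a number $c_1\in(0,1)$, depending only on $d$, with the following property. Take the trivial system, or a slab system with $N\ge AQ$. Let $\xi$ be uniform on $\{-1,1\}^J$, and let $Z$ satisfy $I(\xi;Z)\le c_1J$. Then every $g_Z:\mathbb R^d\to[-1,1]$ determined by $Z$ satisfies*
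$$\mathrm E\int_U\big(|\Psi_\xi|-g_Z\Psi_\xi\big)\,dx\ge c_1\sqrt k.$$

*Proof.* Khintchine's inequality and (10) give $\mathrm E\int_U|\Psi_\xi|\ge\alpha\sqrt k$, where $\alpha=d^{-d}/(e\sqrt2)$.

Let $\hat\xi=\mathrm E[\xi\mid Z]$. By Pinsker's inequality and the independence of the $\xi_j$,
$$\mathrm E\|\hat\xi\|^2\le2\sum_jI(\xi_j;Z)\le2I(\xi;Z)\le2c_1J.$$
Since $U$ has volume at most $1$, we have $\mathrm E\int_Ug_Z\Psi_\xi=\mathrm E\int_Ug_Z\Psi_{\hat\xi}\le(\mathrm E\|\Psi_{\hat\xi}\|_2^2)^{1/2}$. It suffices to prove
$$\mathrm E\|\Psi_{\hat\xi}\|_2^2\le Ck(A^{-1}+c_1), \tag{11}$$
because we can then choose $A$ and $c_1\le\alpha/2$ so that the right side is at most $\alpha^2k/4$. For the trivial system (11) is immediate.

For a slab system, put $e_\zeta(x)=\Gamma(x)e^{\mathrm i\zeta\cdot x}$. Then $\langle e_\zeta,e_{\zeta'}\rangle=\pi^{d/2}e^{-\|\zeta-\zeta'\|^2/4}$. Fourier inversion of $\varphi$ gives
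$$\Psi_a=\sum_{\theta\in\Theta}\int_{\mathbb R}h_\theta(\omega)\,e_{\omega\theta}\,d\omega,\qquad h_\theta(\omega)=\frac{\varphi(\omega/N)}{\sqrt{2\pi}\,N}\sum_{l=1}^Na_{\theta,l}\,e^{-\mathrm i\omega l/N}.$$
Write $\Psi_a=\Psi_a^{\rm lo}+\Psi_a^{\rm hi}$ according to whether $|\omega|<Q$ or $|\omega|\ge Q$. We use Schur's test: a symmetric nonnegative kernel has operator norm at most the supremum of its row integrals.

*Low frequencies.* A single $\psi_j$ involves one direction, and $\|\theta\|\ge1$. Schur's test gives
$$\|\psi_j^{\rm lo}\|_2^2\le C\int_{-Q}^Q N^{-2}\,d\omega\le CQ/N^2.$$
By Jensen's inequality,
$$\mathrm E\|\Psi^{\rm lo}_{\hat\xi}\|_2^2\le\mathrm E\|\Psi^{\rm lo}_\xi\|_2^2=\sum_j\|\psi_j^{\rm lo}\|_2^2\le CkQ/N\le Ck/A.$$

*High frequencies.* We have $\omega\theta=(\omega,\omega w/Q)$. When $|\omega|\ge Q$, the last $d-1$ coordinates run through a grid of spacing at least $1$. Hence, for every $\zeta\in\mathbb R^d$,
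$$\sum_\theta\int_{|\omega|\ge Q}e^{-\|\zeta-\omega\theta\|^2/4}\,d\omega\le2\sqrt\pi\,(1+2\sqrt\pi)^{d-1}.$$
Schur's test gives $\|\Psi_a^{\rm hi}\|_2^2\le C\sum_\theta\|h_\theta\|_2^2$. Substitute $y=\omega/N$ and apply Parseval's identity on $[0,2\pi]$. Since $\sum_{m\in\mathbb Z}e^{-(y+2\pi m)^2}\le2$, we get $\|h_\theta\|_2^2\le(2/N)\sum_la_{\theta,l}^2$. Therefore
$$\mathrm E\|\Psi_{\hat\xi}^{\rm hi}\|_2^2\le\frac CN\,\mathrm E\|\hat\xi\|^2\le Cc_1k.$$
This proves (11). ∎

### 6.2 Constructing the mixtures

Fix $0<t\le v\le1$. Put $M=M(t,v)$ and $k_0=\max\{1,t^2M^2\}$. From $M\le t^{-s}$ and $M\le v/t^2$ we obtain
$$k_0\le M^{(d-1)/d},\qquad t\sqrt{k_0}\le v.$$
We choose a system covered by Lemma 6.1 such that
$$\frac{k_0}{2^dA}\le k\le k_0,\qquad\frac M{2A}\le J\le M. \tag{12}$$

If $M<2A$, the trivial system works. Otherwise, let $Q$ be the largest integer with $Q^{d-1}\le k_0$ and $2AQ^d\le M$. Let $N=\lfloor M/(2k)\rfloor\ge AQ$. Then $M/4\le J\le M/2$, and so $J+3\le M\le K$.

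The integer $2Q$ violates one of the two constraints on $Q$. Thus either $2^{d-1}k>k_0$, or $2^{d-1}k\ge(M/2A)^{(d-1)/d}\ge k_0/(2A)$. This proves (12).

Now define
$$\tau=\frac1{16\sqrt{2^dA}},\qquad b=\frac{\tau t}{\sqrt k},\qquad a_0=\frac{c_1}8,\qquad V=\frac{c_1}{(2\pi)^{d/2}}\min\left\{\frac{t^q}v,\frac{vJ}{nt^2}\right\}.$$
A bar denotes dilation by the volume factor $V$. That is, $\bar h(x)=h(V^{-1/d}x)$ and $\bar U=V^{1/d}U$. For $\xi\in\{-1,1\}^J$ and $a\in[0,a_0]$, let
$$L^\pm=\Big(\frac v8\pm a\tau t\Big)\bar\Gamma+b\sum_{j:\,\xi_j=\pm1}\bar\psi_j.$$
All coefficients are positive, and $L^++L^-$ does not depend on $\xi$ or $a$. Since $4bk=4\tau t\sqrt k\le v/4$, (10) gives
$$\frac v4\bar\Gamma\le L^++L^-\le\frac v2\bar\Gamma. \tag{13}$$
In particular, $w_0:=\int(L^++L^-)\le vV(2\pi)^{d/2}/2\le1/2$.

We place the remaining mass in one distant component,
$$F(x)=\frac{1-w_0}2\exp\big(-\pi2^{-2/d}\|x-x_0\|^2\big).$$
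Choose $x_0$ different from all the other means, and so far away that $\int_{\bar U}F\le c_1\tau tV/8$.

For $\zeta\in\mathbb R^d$, let $\rho_{\xi,a,\zeta}$ be the distribution with
$$D^+=F+L^+,\qquad D^-=L^-(\cdot-\zeta).$$
The shift $\zeta$ serves only to keep the two classes from sharing a Gaussian. For small $\zeta\ne0$ the components are distinct. There are $J+3\le K$ of them for a slab system, and three for the trivial system.

By (12), $bJ\le\tau tM/\sqrt k\le\tau\sqrt{k_0/k}\le1/16$. So the peak heights sum to at most $\frac12+\frac14+\frac1{16}<1$.

### 6.3 Verifying the noise condition

The zero set of $\Psi_\xi$ may be complicated. Averaging over the parameter $a$ lets us avoid studying it.

**Lemma 6.2.** *There is a constant $\kappa_0(q,d)$ such that, for all $\xi$ and $\zeta$, some $a=a(\xi,\zeta)\in[0,a_0]$ makes $\rho_{\xi,a,\zeta}$ satisfy (2) with constant $\kappa_0$.*

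*Proof.* By Markov's inequality, it suffices to bound the average over $a$ of $\int p|D|^{-q}\,dx$.

Let $G=\bar\Gamma+\bar\Gamma(\cdot-\zeta)$. By (13), both $p-F$ and $|D-F|$ are at most $vG/2$. On $\{F\ge vG\}$ this gives $p|D|^{-q}\le3F^{1-q}$.

On $\{F<vG\}$ we have $p\le2vG$. For each $x$, the value $D(x)$ is an affine function of $a$ with slope $\tau tG(x)$. Since $q<1$,
$$\frac1{a_0}\int_0^{a_0}|D(x)|^{-q}\,da\le\frac{2}{1-q}\big(a_0\tau tG(x)\big)^{-q}.$$
The average in question is therefore at most
$$3\int F^{1-q}+\frac{4v\,(a_0\tau t)^{-q}}{1-q}\int G^{1-q}.$$
Now $\int F^{1-q}\le2(1-q)^{-d/2}$ and $\int G^{1-q}\le2V(2\pi/(1-q))^{d/2}$. Since $vVt^{-q}\le1$, the lemma follows. ∎

### 6.4 Proof of Theorem 1

First take $\zeta=0$, and let $a(\xi)\in[0,a_0]$ be an arbitrary function of $\xi$. Draw $\xi$ uniformly, and let $Z$ be a sample of size $n$ from $\rho_\xi:=\rho_{\xi,a(\xi),0}$.

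Let $L=(L^++L^-)/2$, so that $L\ge v\bar\Gamma/8$. Let $\rho_*$ have class densities $F+L$ and $L$; it does not depend on $\xi$. The class densities of $\rho_\xi$ differ from these by $\pm H$, where $H=a(\xi)\tau t\bar\Gamma+b\bar\Psi_\xi/2$.

By (10), $\mathrm E\bar\Psi_\xi^2\le4k\bar\Gamma^2$, and so $\mathrm EH^2\le4\tau^2t^2\bar\Gamma^2$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so
$$I(\xi;Z)\le n\,\mathrm E\chi^2(\rho_\xi\|\rho_*)\le2n\int\frac{\mathrm EH^2}L\le\frac{64\tau^2nt^2V(2\pi)^{d/2}}v\le c_1J.$$

The discriminant function of $\rho_\xi$ is $b\bar\Psi_\xi+F+2a(\xi)\tau t\bar\Gamma$. For $g=\pm1$, the function $y\mapsto(|y|-gy)/2$ is nonnegative and $1$-Lipschitz. Restrict the last integral in (1) to $\bar U$ and apply Lemma 6.1. For every classifier $\hat f$ we get
$$\mathrm E\,\mathcal E(\hat f)\ge\frac{bVc_1\sqrt k}2-\int_{\bar U}F-2a_0\tau tV\ge\frac{c_1\tau tV}8. \tag{14}$$

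As $\zeta\to0$, the total variation distance between $\rho_{\xi,a,\zeta}$ and $\rho_{\xi,a,0}$ tends to zero uniformly in $\xi$ and $a$. A change of $\epsilon$ in total variation changes the expected excess risk of any procedure by at most $(n+2)\epsilon$.

Fix a sufficiently small $\zeta\ne0$, and apply (14) with $a(\xi)=a(\xi,\zeta)$ from Lemma 6.2. The distributions $\rho_{\xi,a(\xi,\zeta),\zeta}$ belong to $\mathcal G_K(q,\kappa_0,1)$, and the average risk over them is at least $c_1\tau tV/16$. By (12),
$$tV\ge\frac{c_1}{2A(2\pi)^{d/2}}\min\left\{\frac{t^{q+1}}v,\frac{vM(t,v)}{nt}\right\}.$$
Taking the supremum over $(t,v)$ proves the theorem. ∎

## 7 Proof of Theorem 2: Generalization Analysis

Fix $\rho\in\mathcal G_K(q,\kappa,1)$. In this section, $C$ depends only on $q,d,\kappa$. All these constants are locally bounded in $q\in(0,1)$.

### 7.1 Approximation and complexity

Put $p_*=\max\{p,t_0\}$. The following proposition is proved in Appendix B.

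**Proposition 2.** *If $C_*=C_*(d)$ is large enough, the following statements hold.*

*(a) For each $i$, some $f\in\mathcal N(m_i,\ell)$ satisfies $|f-D|\le t_i$ on $\{p\le4v_i\}$.*

*(b) Some $f\in\mathcal N(m_0,\ell)$ satisfies $|f-p|\le\frac12\sqrt{t_0p_*}$ on $\mathbb R^d$.*

The upper bound meets the lower bound because of the inequality
$$M(t_i,v_i)\le nr\,t_i/v_i. \tag{15}$$
To prove it, note that the first entry of the minimum in (4) equals $r$ at $(t_i,v_i)$. There are admissible pairs arbitrarily close by at which this entry exceeds $r$. If $i>0$, increase $t$ slightly. If $i=0$, increase $t=v=t_0<1$ slightly. At those pairs the second entry must be at most $r$, and (15) follows by continuity.

Since $r\ge1/n$, both $\ell$ and $i_*$ are at most $C\log n$. By (15),
$$m_i\le Cnr\,(t_i/v_i)\log n.$$
The ratios $t_i/v_i=2^{-iq/(q+1)}$ are summable. This gives the depth and size stated in Theorem 2.

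We use two published results. The growth function $\Pi(m)$ of a class of sets is its largest number of traces on $m$ points.

**Lemma 7.1** (relative VC inequality [5, Theorem 5.1]). *Let $\nu_m$ be the empirical measure of $m$ independent draws from $\nu$, and let $\eta^2=4(\log\Pi(2m)+\log(8/\delta))/m$. With probability at least $1-\delta$, every set $E$ in the class satisfies $|\nu_m(E)-\nu(E)|\le\eta\max\{\nu_m(E),\nu(E)\}^{1/2}$.*

This implies $|\nu_m(E)^{1/2}-\nu(E)^{1/2}|\le\eta$, and hence
$$|\nu_m(E)-\nu(E)|\le2\eta\sqrt{\nu(E)}+\eta^2. \tag{16}$$

**Lemma 7.2** ([4]). *The positivity sets of a ReLU architecture with $W$ parameters and $L$ layers have VC dimension $O(WL\log W)$.*

Fix a function $h$ and numbers $a<b$. Consider the sets $\{[f]_a^b>uh\}$ and $\{[f]_a^b<uh\}$, for $f\in\mathcal N(m_i,\ell)$ and $u\in\mathbb R$. They are positivity sets of a network with input $(x,h(x))$. Lemma 7.2 and Sauer's lemma give $\log\Pi(2n')\le Cm_i\log^6n$. Taking complements, or unions and intersections with fixed sets, does not increase a growth function.

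We apply Lemma 7.1 once for the first stage, with $i=0$, and once for each slice. Each application has failure probability $\delta/(i_*+2)$. The resulting values of $\eta$ satisfy
$$\eta_i^2\le C\Lambda\,t_i/v_i,\qquad\Lambda:=r(\log n)^7\log(2/\delta). \tag{17}$$

### 7.2 Error of the preprocessing subnetwork

Define the bad set
$$\mathcal B=\{p<t_0\}\cup\{\hat p/p_*\notin[1/2,2]\}.$$

**Lemma 7.3.** *With probability at least $1-\delta/(i_*+2)$, we have $\mathrm P(X\in\mathcal B)\le C\Lambda\log^2n$.*

*Proof.* We need only consider functions $g$ for which (7) is finite. Put $\lambda_g=\log(g/p_*)$, so that $|\lambda_g|\le b_0:=\log(1/t_0)\le C\log n$. The expected value of (7) at $g$, minus its expected value at $p_*$, is
$$\Delta(g)=\int(g-p_*-p\lambda_g)\,dx.$$

We have $g-p_*\ge p(e^{\lambda_g}-1)$. Indeed, equality holds where $p\ge t_0$, and elsewhere $\lambda_g\ge0$ and $p_*\ge p$. The elementary inequality $e^y-1-y\ge y^2/(2+|y|)$ then gives
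$$\Delta(g)\ge\mathrm E\big[e^{\lambda_g}-1-\lambda_g\big]\ge\frac{\mathrm E\lambda_g^2}{2+b_0}. \tag{18}$$

*Estimation error.* Write $\lambda_g=\int_0^{b_0}(\mathbf 1\{\lambda_g>u\}-\mathbf 1\{\lambda_g<-u\})\,du$. The sets here have the form considered above, with $h=p_*$.

The range $u\le1/n$ contributes at most $2/n$ to the difference between the empirical and true means. On the remaining range, use (16) together with
$$2\eta_0\sqrt y\le\frac{uy}{2+b_0}+\frac{(2+b_0)\eta_0^2}u.$$
Since $\int_0^{b_0}u\,\mathrm P(|\lambda_g|>u)\,du=\frac12\mathrm E\lambda_g^2$, (17) and (18) show that, simultaneously for all $g$,
$$\Big|\frac1{n'}\sum_j\lambda_g(x_j)-\mathrm E\lambda_g\Big|\le\frac12\Delta(g)+C\Lambda\log^2n.$$
Consequently $\Delta(\hat p)\le3\Delta(g)+C\Lambda\log^2n$ for every $g$.

*Approximation error.* Take $g=[f]_{t_0}^1$, with $f$ from Proposition 2(b). Since $p_*=[p]_{t_0}^1$, we have $|g-p_*|\le\frac12\sqrt{t_0p_*}$. We bound the integrand of $\Delta(g)$ on three regions.

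- Where $p\le t_0/2$, we have $g=p_*=t_0$, and the integrand is zero.
- Where $t_0/2<p\le t_0$, the integrand is at most $g-t_0\le t_0/2\le p$.
- Where $p>t_0$, write $g=p(1+y)$, with $y^2\le t_0/(4p)\le1/4$. The integrand is $p(y-\log(1+y))\le py^2\le t_0/4$.

By (3),
$$\operatorname{vol}\{p>t_0\}\le\sum_{j\ge0}\frac{\kappa(2^{j+1}t_0)^q}{2^jt_0}\le Ct_0^{q-1}.$$
Hence $\Delta(g)\le Ct_0^q=Cr$, and so $\Delta(\hat p)\le C\Lambda\log^2n$.

Finally, $e^y-1-y\ge1/6$ whenever $|y|>\log2$. By (3) and (18), $\mathrm P(X\in\mathcal B)\le\kappa r+6\Delta(\hat p)$. ∎

### 7.3 Error on one slice

Condition on the first subsample, and put $\pi_i=\mathrm P(X\in\mathcal B\cap S_i)$. By the definitions of $S_i$ and $\mathcal B$,
$$v_i/4<p<4v_i\qquad\text{on }S_i\setminus\mathcal B. \tag{19}$$
For $f\in\mathcal H_i$, the excess Hinge risk on the slice is
$$\varepsilon_i(f)=\mathrm E\big[\mathbf 1_{S_i}(X)\,Y(f_c(X)-f(X))\big]=\int_{S_i}|f-f_c|\,|D|\,dx.$$
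Let $\hat\varepsilon_i(f)$ be its empirical version on the second subsample.

**Lemma 7.4.** *With probability at least $1-\delta/(i_*+2)$, we have $\varepsilon_i(\hat f_i)\le C(\pi_i+\Lambda)$.*

*Proof.* For $E\subset\mathbb R^d$, put $\mu(E)=\mathrm E[Yf_c(X)\mathbf 1_E(X)]=\int_E|D|$, and let $\hat\mu(E)$ be its empirical version. Define
$$E_{f,u}=\{x\in S_i:\operatorname{sgn}(f(x)-u)\ne f_c(x)\}.$$
The identity $f=\frac12\int_{-1}^1\operatorname{sgn}(f-u)\,du$ gives
$$\varepsilon_i(f)=\int_{-1}^1\mu(E_{f,u})\,du,\qquad\hat\varepsilon_i(f)=\int_{-1}^1\hat\mu(E_{f,u})\,du.$$

*Estimation error.* For $E=E_{f,u}$, apply (16) to the two sets $\{(x,y):x\in E,\ y=\pm f_c(x)\}$. Simultaneously for all $f$ and $u$,
$$|\hat\mu(E)-\mu(E)|\le3\eta_i\sqrt{\mathrm P(X\in E)}+2\eta_i^2\le\frac{t_i}{8v_i}\mathrm P(X\in E)+\frac{20v_i}{t_i}\eta_i^2. \tag{20}$$

Split $E$ into its part in $\mathcal B$, its part where $|D|\le t_i$, and the rest. On the rest, $p\le(4v_i/t_i)|D|$ by (19). Thus
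$$\mathrm P(X\in E)\le\pi_i+\kappa t_i^q+\frac{4v_i}{t_i}\mu(E).$$
Insert this into (20), use $t_i^{q+1}/v_i=r$ and (17), and integrate over $u$. We obtain
$$|\hat\varepsilon_i(f)-\varepsilon_i(f)|\le\tfrac12\varepsilon_i(f)+C(\pi_i+\Lambda).$$
Hence $\varepsilon_i(\hat f_i)\le3\varepsilon_i(f)+C(\pi_i+\Lambda)$ for every $f\in\mathcal H_i$.

*Approximation error.* Let $\widetilde D$ be the network from Proposition 2(a), and take $f=[\widetilde D/t_i]_{-1}^1$. By (19), $f=f_c$ at every point of $S_i\setminus\mathcal B$ where $|D|>2t_i$. On the rest of $S_i\setminus\mathcal B$, we have $|D|\le(8t_i/v_i)p$. Therefore
$$\varepsilon_i(f)\le2\pi_i+\frac{16t_i}{v_i}\,\kappa(2t_i)^q\le2\pi_i+32\kappa r.\qquad∎$$

### 7.4 Combining the error bounds

Suppose that $\operatorname{sgn}\hat f_i(x)=f_c(x)$ for every slice $S_i$ containing $x$. Then (8) shows that $\operatorname{sgn}\hat f(x)=f_c(x)$. Moreover, $|\hat f_i-f_c|\ge1$ wherever $\hat f_i$ has the wrong sign.

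Each point lies in at most two slices, so $\sum_i\pi_i\le2\mathrm P(X\in\mathcal B)$. By Lemmas 7.3 and 7.4, with probability at least $1-\delta$,
$$\mathcal E(\hat f)\le\sum_{i=0}^{i_*}\varepsilon_i(\hat f_i)\le C\,\mathrm P(X\in\mathcal B)+C(i_*+1)\Lambda\le C\Lambda\log^2n.$$
This is (9). ∎

## 8 Conclusions

Under the noise condition of Zhou and Huo and a bound on the total peak height, the minimax excess risk for GMMs with at most $K\ge3$ components is $r(n,K)$, up to logarithms. Their exponent is the best uniform one for fixed $K$. With unlimited $K$, a slower polynomial rate remains possible, and deep ReLU networks attain it. Its exponent depends on the dimension exactly when $q>1/2$.

We have not determined the power of the logarithm, and for fixed $K$ our power is larger than that of [21]. The lower bound does not cover $K=2$, and we have not treated the endpoint $q=1$ in dimensions one and two. Like [21], we analyze global minimizers and make no claim about the cost of training.

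## Appendix A: Proofs of Supporting Results

### A.1 Proof of Lemma 2.1

By (3), $\operatorname{vol}\{2^{-j-1}<p\le2^{-j}\}\le2\kappa\,2^{j(1-q)}$ for $j\ge0$. These sets cover $\mathbb R^d$, so their volumes cannot be summable. This excludes $q>1$.

If $q=1$, the same bound gives $\operatorname{vol}\{p>2^{-j}\}\le2\kappa j$. A single Gaussian component already makes this volume grow at least like $j^{d/2}$. This forces $d\le2$. ∎

### A.2 Proof of Proposition 1

The quantity maximized in (4) is the minimum of
$$a_1=\frac{t^{q+1}}v,\qquad a_2=\frac{Kv}{nt},\qquad a_3=\frac{v^2}{nt^3},\qquad a_4=\frac v{nt^{s+1}}.$$
A minimum is at most any weighted geometric mean. The five upper bounds in (5) therefore follow, in order, from
$$\begin{aligned}a_1a_2^{q+1}&=v^q(K/n)^{q+1},\\ a_1a_2^{1-q/s}a_4^{q/s}&=K^{1-q/s}/n,\\ a_1^{2s-1}a_3^{s-q}a_4^{2q-1}&=n^{-(q+s-1)}&&(q\ge\tfrac12),\\ a_1a_2^{1-2q}a_3^q&=K^{1-2q}/n^{1-q}&&(q\le\tfrac12),\\ a_1a_3^q&=(t/v)^{1-2q}\,n^{-q}&&(q\le\tfrac12).\end{aligned}$$

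For the lower bounds, choose the following pairs.

| Range of $K$ | $t$ | $v$ |
|---|---|---|
| $K\le K_1$ | $(K/n)^{1/(q+2)}$ | $1$ |
| $K_1\le K\le K_2$ | $K^{-1/s}$ | $(nt^{q+2}/K)^{1/2}$ |
| $K_2\le K\le K_3$ | $(n/K^3)^{1/(2-q)}$ | $Kt^2$ |

In the first row, $K\le K_1$ is equivalent to $K\le t^{-s}$. In the second, the two bounds on $K$ are equivalent to $v\le1$ and $v\ge Kt^2=t^{2-s}$. In the third, they are equivalent to $K\le t^{-s}$ and $v\ge t$.

In each row, therefore, $1/n\le t\le v\le1$, $M(t,v)=K$ and $a_1=a_2$. The common values are the first, second and fourth expressions in (5). The third and fifth expressions are the values at $K_2$ and $K_3$. The same pairs attain them for larger $K$, because $M(t,v)$ is nondecreasing in $K$. The last assertion of the proposition follows from (5) and monotonicity in $K$. ∎

### A.3 Proof of Lemma 4.1

Let $u=\|T(x)\|^2$ and $N=2^\ell$. With exact squaring, the gate would output $\sigma(1-u/N)^N$, which is at most $e^{-u}$.

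For $u\le N$, we have $e^u(1-u/N)^N\ge(1-u^2/N^2)^N\ge1-u^2/N$. The difference from $e^{-u}$ is then at most $u^2e^{-u}/N\le1/N$. For $u>N$, it is at most $e^{-N}\le1/N$.

Inexact squaring causes an error of at most $d\,4^{-\ell-1}$ before the composition. Each of the $\ell$ further steps at most doubles the error and adds $4^{-\ell-1}$. The resulting error is at most $(d+1)2^{-\ell}$. ∎

## Appendix B: Proof of Proposition 2

A *reweighting with $m$ terms* replaces $(\beta_j)$ by coefficients $(\tilde\beta_j)$ such that $\tilde\beta_j\beta_j\ge0$, $\sum_j|\tilde\beta_j|\le1$, and at most $m$ coefficients are nonzero. Write $\widetilde D^\pm$, $\widetilde D$ and $\tilde p$ for the resulting sums. In this appendix, $C$ depends only on $d$.

We use the fact that $m$ polynomials of degree at most two in $e$ variables have at most $C_em^e$ sign patterns [16, Theorem 6.2.1].

**Lemma B.1.** *For every $m\ge1$, some reweighting with $m$ terms satisfies*
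$$\max\{|\widetilde D-D|,|\tilde p-p|\}\le3\eta\sqrt p+2\eta^2\quad\text{on }\mathbb R^d,\qquad\eta^2=C\log(2m)/m.$$

*Proof.* Let $\nu$ give mass $|\beta_j|$ to the index $j$, and the remaining mass to a dummy index. Put $E^\pm_{x,y}=\{j\in\mathcal T^\pm:u_j(x)<y\}$. Then
$$D^\pm(x)=\int_0^\infty\nu(E_{x,y}^\pm)\,e^{-y}\,dy.$$
These sets have growth function at most $Cm^{d+1}$. By Lemma 7.1 with $\delta=1/2$, some empirical measure $\nu_m$ satisfies (16) for all of them.

Take $|\tilde\beta_j|=\nu_m(\{j\})$. Integrating (16) and applying Jensen's inequality gives $|\widetilde D^\pm-D^\pm|\le2\eta\sqrt{D^\pm}+\eta^2$. Add the two bounds. ∎

**Lemma B.2.** *For every $m\ge1$, some reweighting with $m$ terms satisfies $\sup_{\mathbb R^d}|\widetilde D-D|\le Cm^{-1/s}$.*

*Proof.* We follow the method of [14, 17], using two published results.

- *Packing lemma* [15, Lemma 5.14]. Let $d>1$, and let a system of subsets of a finite set have growth function $O(m^d)$. Any subfamily whose members pairwise differ in at least a fraction $\epsilon$ of the points has size $O(\epsilon^{-d})$.

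- *Partial coloring* [12, Theorem 4]. Let $w_h\in\mathbb R^{N'}$ and $c_h\ge0$ satisfy $\sum_he^{-c_h^2/16}\le N'/16$. Then some $z\in[-1,1]^{N'}$ has at least $N'/2$ coordinates equal to $\pm1$ and satisfies $|\langle z,w_h\rangle|\le c_h\|w_h\|$ for all $h$.

The second result is stated in [12] for finitely many vectors and coordinates arbitrarily close to $\pm1$. The version above, for countably many vectors, follows by compactness.

Suppose the current sum has $N$ nonzero terms. Let $\mathcal I$ index the $N'=\lceil N/2\rceil$ coefficients of smallest modulus, so that $|\beta_j|\le2/N$ on $\mathcal I$. Put
$$w(x)=(\beta_je^{-u_j(x)})_{j\in\mathcal I},\qquad\varrho(x,y)=\frac1{N'}\sum_{j\in\mathcal I}|e^{-u_j(x)}-e^{-u_j(y)}|.$$
Then $\|w(x)-w(y)\|^2\le4\varrho(x,y)/N$.

*Nets.* For $0<\epsilon\le1$, the space $(\mathbb R^d,\varrho)$ has an $\epsilon$-net of size at most $C_0\epsilon^{-d}$, where $C_0=C_0(d)\ge1$. For $d=1$ this holds because the line has $\varrho$-length at most $2$.

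For $d\ge2$, let $H=\lceil2/\epsilon\rceil$ and associate with $x$ the set
$$\{(j,h)\in\mathcal I\times\{1,\dots,H\}:e^{-u_j(x)}\ge h/H\}.$$
If $\varrho(x,y)>\epsilon$, the sets of $x$ and $y$ differ in at least a fraction $\epsilon/2$ of the points. Membership is decided by the sign of a quadratic polynomial in $x$, so the growth function is $O(m^d)$. The packing lemma bounds the size of a maximal $\epsilon$-separated set, and such a set is a net. Let $\mathcal M_i$ be the net for $\epsilon=2^{-i}$.

*One reduction step.* Assume $N\ge128C_0$. Let $i_0\ge0$ be the largest integer with $C_02^{i_0d}\le N'/64$. Apply partial coloring to the following vectors.

- With threshold $0$, use $(|\beta_j|)_{j\in\mathcal I}$ and the vectors $w(y)$ for $y\in\mathcal M_{i_0}$.
- For $l\ge1$, with threshold $c_l=4\sqrt{l(d+1)\log2}$, use the vectors $w(y)-w(y')$. Here $y\in\mathcal M_{i_0+l}$, and $y'$ is a nearest point of $\mathcal M_{i_0+l-1}$.

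The required sum is at most $1+N'/64+(N'/64)\sum_{l\ge1}2^{-l}\le N'/16$.

Approximate any $x$ by a point of $\mathcal M_i$, telescope down to $\mathcal M_{i_0}$, and let $i\to\infty$. This gives
$$|\langle z,w(x)\rangle|\le\sum_{l\ge1}c_l\sqrt{8\cdot2^{-i_0-l}/N}\le CN^{-\frac12-\frac1{2d}}=CN^{-1/s}.$$

After replacing $z$ by $-z$ if necessary, at least $N/8$ coordinates equal $-1$. Replace $\beta_j$ by $(1+z_j)\beta_j$ for $j\in\mathcal I$. This reverses no sign, preserves $\sum_j|\beta_j|$, and removes at least $N/8$ terms. It changes the sum by at most $CN^{-1/s}$.

*Iteration.* If $m\ge128C_0$, repeat the step until at most $m$ terms remain. The errors are dominated by a geometric series with sum $Cm^{-1/s}$. For smaller $m$, use the zero function and enlarge $C$. ∎

*Proof of Proposition 2.* For (a), we first find a reweighting with $m_i$ terms such that $|\widetilde D-D|\le t_i/2$ on $\{p\le4v_i\}$. There are three cases.

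- If $M(t_i,v_i)=K$, keep all the terms.
- If $M(t_i,v_i)=t_i^{-s}$, use Lemma B.2.
- If $M(t_i,v_i)=v_i/t_i^2$, use Lemma B.1 with $\eta\le t_i/(14\sqrt{v_i})$. Since $1\le v_i/t_i^2\le t_0^{-2}$, this needs at most $C(v_i/t_i^2)\log(2/t_0)$ terms. The error on $\{p\le4v_i\}$ is at most $(6/14+2/196)t_i\le t_i/2$.

Now replace each Gaussian by its gate. By Lemma 4.1 and the choice of $\ell$, this adds an error of at most $t_0/4$. Part (a) follows.

For (b), note that $M(t_0,v_0)=\min\{K,1/t_0\}$. Either keep all the terms, or use Lemma B.1 with $\eta\le\sqrt{t_0}/14$. In both cases $|\tilde p-p|\le\frac14\sqrt{t_0p_*}$. The gates add at most $t_0/4\le\frac14\sqrt{t_0p_*}$. ∎

## Appendix C: Proof of Corollary 1

On one half of the sample, construct the classifier (8) for every $q'\in\{1/n,\dots,(n-1)/n\}$ and every $K'\in\{2,\dots,n,\infty\}$. Return the candidate with the fewest errors on the other half. We may assume $n\ge2/q$, since smaller $n$ can be absorbed into the constant.

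*One candidate is good.* Choose a grid value $q'\in[q-1/n,q]$, so that $q'\ge q/2$. Since $\kappa\ge1$, condition (2) also holds with exponent $q'$.

By Proposition 1, the supremum in (4) for $q'$ is attained with $t\ge1/n$. Replacing $q$ by $q'$ therefore multiplies $r(n,K)$ by at most $n^{1/n}\le2$. By (4), halving the sample multiplies it by at most $3$. Also, $r(n,K)=r(n,\infty)$ for $K>n$. By Theorem 2, some candidate satisfies (9) with probability at least $1-\delta/2$.

*Selection costs little.* Condition on the first half. Let $E$ range over the at most $n^2$ sets on which a candidate disagrees with $f_c$. In the notation of Lemma 7.4, $\mu(E)$ is the excess risk of the candidate, and the selection rule minimizes $\hat\mu(E)$.

Put $t=n^{-1/(q+2)}$. Since $p\le1$, we have $\mathrm P(X\in E)\le\kappa t^q+\mu(E)/t$. Apply the calculation in (20) with $(t,1)$ in place of $(t_i,v_i)$ and $\eta^2\le C\log(n/\delta)/n$. With probability at least $1-\delta/2$, all the sets $E$ satisfy
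$$|\hat\mu(E)-\mu(E)|\le\tfrac12\mu(E)+Cn^{-\frac{q+1}{q+2}}\log(n/\delta).$$
The selected classifier thus has excess risk at most three times that of the best candidate, plus $C\,r(n,K)\log(n/\delta)$. ∎
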